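# How Many Patterns of a Quasi-Hebbian Matrix Can Be Made Local Minima?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasi-Hebbian matrix built from $M$ independent random patterns of dimension $N$ is considered. Its weights are arbitrary real numbers that may depend on the patterns. We find the largest $K$ for which $K$ prescribed patterns can all be made strict local minima with respect to single flips. For $M=o(N^2)$ it equals $(1+o(1))\min\{M,\;N/(2\ln(N^2/M))\}$ with probability tending to one. In particular, fitting the weights doubles the error-free capacity of the Hebb rule, even when no further patterns are added. For fixed $\eta>0$ and $(1+\eta)N/(2\ln N)\le K=o(N)$ the transition is located sharply. The number of additional random patterns needed is $e+o(1)$ times the number of bits that are unstable under the ordinary Hebb matrix, where $e=2.718\ldots$

## 1 Introduction

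Let $\xi^1,\dots,\xi^M$ be independent patterns, uniform on $\{\pm1\}^N$. Following Karandashev, Kryzhanovsky and Litinskii [1], consider the functional

$$E(\mathbf S)=-\frac1{N^2}\sum_{i\ne j}J_{ij}S_iS_j,\qquad J_{ij}=\sum_{\nu=1}^M r_\nu\,\xi_i^\nu\xi_j^\nu .\tag{1}$$

A pattern $\xi^\mu$ is *stored* if every single flip raises its energy. This means that all its *fields* $\xi_i^\mu\sum_{j\neq i}J_{ij}\xi_j^\mu$ are positive.

With equal weights, all the patterns are stored until their number reaches about $N/(4\ln N)$ [3], [4]. With an unrestricted matrix, the number of stored patterns can be proportional to $N$ [5]. The papers [1], [2] study weights that are fixed in advance, and find that unequal weights decrease the memory [2].

However, the motivation in [1] is that any symmetric matrix has an expansion of the form (1), and the weights of such an expansion are fitted. The form (1) thus leads from the Hebb rule to an arbitrary matrix, one parameter at a time. We ask how much memory each of these parameters provides.

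We call $\xi^1,\dots,\xi^K$ the *targets* and the other $P=M-K$ patterns *auxiliary*. Only the targets have to be stored. All weights may be chosen after the patterns have been drawn. With $\Phi$ the standard normal distribution function, put

$$p=\Phi\big(-\sqrt{N/K}\big),\qquad D=NKp .$$

In the range of Theorem 1, the Hebb matrix of the targets leaves $(1+o(1))D$ of their bits unstable (Section 2.1). "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

**Theorem 1.** *Fix $\eta,\varepsilon\in(0,1)$ and let $(1+\eta)N/(2\ln N)\le K=o(N)$.*

*(a) If $P\ge(e+\varepsilon)D$, then w.h.p. some real weights store all the targets. One can take $r_1=\dots=r_K=1$.*

*(b) If $P\le(e-\varepsilon)D$, then w.h.p. no real weights store all the targets. In fact, only $r=0$ makes all their fields nonnegative.*

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and let $M=K\le(1-\varepsilon)N/(2\ln N)$. Then w.h.p. some weights in $[1,2]$ store all the patterns.*

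Let $K_c$ be the largest $K\le M$ for which the first $K$ patterns can be stored simultaneously.

**Corollary 3.** *Let $M=o(N^2)$ and $\ell=\ln(N^2/M)$. Then, in probability,*

$$K_c=(1+o(1))\min\{M,\;N/2\ell\}.$$

*If in addition $M\ge N^{1+\eta}$ for a fixed $\eta>0$, then, in probability,*

$$N/K_c=2\ell-3\ln(2\ell)+2-\ln2\pi+o(1).\tag{2}$$

In Section 2 we describe the fields and compare the auxiliary patterns with Gaussian matrices. The three statements are proved in Section 3. Section 4 discusses the results and related work.

## 2 Principal Relations

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive constants and $L$ denotes a power of $\ln N$; they may change from line to line. An event is *negligible* if its probability is smaller than every power of $1/N$.

We use two standard facts [6].

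- For a vector $\xi$ of independent signs, the subexponential ($\psi_1$) norms of $\langle u,\xi\rangle$ and $\xi^TW\xi-\operatorname{tr}W$ are at most $C|u|$ and $C|W|_F$.
- For an $n\times k$ matrix $X$ of independent signs, $\|X\|\le C(\sqrt n+\sqrt k+t)$ with probability at least $1-2e^{-t^2}$. If $k\le n$, then $\|X^TX-nI\|\le C\sqrt{nk}$ with probability at least $1-2e^{-k}$.

Let $\Xi$ be the $N\times K$ matrix of the targets. A *site* is a pair $a=(i,\mu)$, with row $i\le N$ and column $\mu\le K$. Define $v^\nu\in\mathbb R^{NK}$ by

$$v^\nu_{i\mu}=N^{-1/2}\,\xi_i^\mu\xi_i^\nu\sum_{j\ne i}\xi_j^\mu\xi_j^\nu .$$

The vector of all fields is $\sqrt N\,Vr$, where $Vr=\sum_{\nu\le M}r_\nu v^\nu$. Put

$$\theta=\frac{\sqrt N}{K-1},\qquad b^2=\frac{N-1}{K-1},\qquad x=-\theta\sum_{\nu\le K}v^\nu .$$

The Hebb field at the site $a$ is $-(K-1)x_a$. We have $x_a=b\zeta_a-b^2$, where $\zeta_a$ is a sum of $(N-1)(K-1)$ independent signs, normalized to variance one.

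Except in Lemma 1 and Sections 3.4–3.5, $K$ is as in Theorem 1. Then

$$b\to\infty,\qquad Np\ge N^c,\qquad N^{1+c}\le D=o(NK).$$

### 2.1 Fields of the Hebb matrix

**Lemma 1.** *Let $N/(5\ln N)\le K\le N$, and let $a\ne a'$ lie in the same row or the same column. Then $\zeta_a,\zeta_{a'}$ can be coupled with two independent standard normal variables so that both differences are at most $N^{-1/3}$, outside a negligible event.*

*Proof.* Let $a=(i,\mu)$ and $a'=(j,\mu)$. Multiplying rows by signs, we may assume $\xi^\mu=(1,\dots,1)$. For $\nu\neq\mu$ put $\sigma_\nu=\xi_i^\nu\xi_j^\nu$. Up to sign, the unnormalized sums are $\sum_\nu\sigma_\nu+A_+\pm A_-$, where

$$A_\pm=\sum_{\nu:\,\sigma_\nu=\pm1}\ \sum_{k\ne i,j}\xi_i^\nu\xi_k^\nu .$$

Outside a negligible event, $|\sum\sigma_\nu|\le\sqrt K\ln N$. Given $\sigma$, the variables $A_\pm$ are then independent sums of $n_\pm=\frac12NK(1+O(L/\sqrt N))$ signs.

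By Tusnády's lemma [7], a sum of $n$ signs can be coupled with a standard normal $Z$ so that it is within $C(1+Z^2)$ of $\sqrt nZ$. Apply this to $A_\pm$ and use the variables $(Z_+\pm Z_-)/\sqrt2$. For two sites in one row, transpose $\Xi$. ∎

For a standard normal $Z$, the density of $bZ-b^2$ is

$$(1+o(1))\,p\,e^{-t-t^2/2b^2},\tag{3}$$

where $o(1)$ does not depend on $t$.

Let $\gamma,\gamma_a$ be standard normal variables, independent of each other and of the patterns. Put

$$I(f)=\int\mathbb Ef(t,\gamma)\,e^{-t}dt .$$

Suppose $f$ is bounded and Lipschitz and vanishes for $|t|>A$. Let $S_\mu=\sum_if(x_{i\mu},\gamma_{i\mu})$. By Lemma 1 and (3), a summand has mean $p(I(f)+o(1))$ and variance $O(p)$, and two summands have covariance $O(bN^{-1/3}p^2)$. Hence

$$\operatorname{Var}S_\mu\le (D/K)^2N^{-c},\qquad \frac1D\sum_af(x_a,\gamma_a)\to I(f)\ \text{ in }L^2 .\tag{4}$$

We also need the function $\psi(t)=\mathbb E(\gamma+t/\sqrt2)_+^2$. It is increasing, and

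$$I(\psi)=\tfrac12\,\mathbb E\int(t+\sqrt2\gamma)_+^2e^{-t}dt=\mathbb Ee^{\sqrt2\gamma}=e .$$

By Lemma 1 and (3), the expected contribution of the sites with $|x_a|>A$ to $D^{-1}\sum_a\psi(x_a)$ is at most $C\int_{|t|>A-1}\psi(t+1)e^{-t}dt+o(1)$. Truncating and using (4), we obtain

$$\sum_a\psi(x_a)=(e+o(1))D\quad\text{in probability.}\tag{5}$$

The same argument, with Lipschitz approximations of a step function, shows that $(1+o(1))D$ sites have $x_a\ge0$.

### 2.2 Covariance of an auxiliary pattern

Let $\mathcal S$ be the space of symmetric $N\times N$ matrices with zero diagonal. Write $Y(\xi)=\xi^TY\xi$, and give $\mathcal S$ the scalar product

$$\langle Y,Y'\rangle=2\operatorname{tr}YY'=\mathbb E\,Y(\xi)Y'(\xi),$$

with norm $|Y|$.

For $\lambda\in\mathbb R^{NK}$ put $\Lambda_{i\mu}=\lambda_{i\mu}\xi_i^\mu$ and $W=\Lambda\Xi^T$. Let $Y_\lambda$ be the off-diagonal part of $(W+W^T)/(2\sqrt N)$. Then $\langle\lambda,v^\nu\rangle=Y_\lambda(\xi^\nu)$. Define the matrix $\Sigma$ by $\langle\lambda,\Sigma\lambda'\rangle=\langle Y_\lambda,Y_{\lambda'}\rangle$. Its diagonal entries equal $1-1/N$.

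**Lemma 2.** *W.h.p. the following hold.*

*(i) $|Y_\lambda|\le2|\lambda|$ for all $\lambda$.*

*(ii) $|Y_\lambda|\ge|\lambda|/2$ for all $\lambda\ge0$.*

*(iii) $|(\Sigma-I)\lambda|\le o(1)|\lambda|$, uniformly over $\lambda$ supported in $T_0=\{a:x_a\ge-b^2/2\}$.*

*Proof.* Part (i) needs only $\|\Xi\|^2\le2N$, since $|Y_\lambda|^2\le2|W|_F^2/N$.

Next,

$$N\langle Y_\lambda,Y_{\lambda'}\rangle=\operatorname{tr}(\Lambda\Xi^T\Xi\Lambda'^T)+\operatorname{tr}(\Xi^T\Lambda'\,\Xi^T\Lambda)-2\sum_iW_{ii}W'_{ii}.$$

The first term is $N\langle\lambda,\lambda'\rangle+O(\sqrt{NK})|\lambda||\lambda'|$, and the third is $O(K)|\lambda||\lambda'|$. It remains to treat the second term.

(ii) Let $\lambda_\mu$ be the $\mu$-th column of $\lambda$. Let $U_\mu=(\xi_i^\rho\xi_i^\mu)_{i,\rho\ne\mu}$, a matrix of independent signs. For $\lambda'=\lambda$ the second term is at least $-\sum_\mu|U_\mu^T\lambda_\mu|^2$. Since $\lambda_\mu\geq0$,

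$$|U_\mu^T\lambda_\mu|\le|\lambda_\mu|\max_{|t|=1}|(U_\mu t)_+| .$$

For fixed $t$, the quantity $|(U_\mu t)_+|^2$ is a sum of $N$ independent subexponential variables of mean $1/2$. Bernstein's inequality and a net of size $e^{O(K)}$ show that w.h.p. its maximum is at most $0.6N$ for every $\mu$. Thus $|Y_\lambda|^2\ge(0.4-o(1))|\lambda|^2$.

(iii) The deviations from $N-1$ of the Hebb fields in column $\mu$ form, up to signs, the vector

$$\Xi(\Xi^T\Xi-NI)e_\mu-(K-1)\xi^\mu .$$

Its norm is at most $CN\sqrt K$. On $T_0$ the deviations are at least $(N-1)/2$ in modulus, so $T_0$ has at most $CK$ sites in each column.

By a union bound, every submatrix of $\Xi$ with at most $CK$ rows has squared norm $O(K\ln(N/K))=o(N)$. Hence $|\Xi^T\Lambda|_F=o(\sqrt N)|\lambda|$, and the second term is $o(N)|\lambda||\lambda'|$ for every $\lambda'$. ∎

### 2.3 Comparison with Gaussian matrices

Let $g,g^1,\dots,g^P$ be independent standard Gaussian vectors in $\mathcal S$. For a nonempty compact set $\Omega\subset\mathcal S$ put

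$$Z=\min_{Y\in\Omega}\sum_{\nu=1}^PY(\xi^{K+\nu})^2,\qquad Z_G=\min_{Y\in\Omega}\sum_{\nu=1}^P\langle g^\nu,Y\rangle^2 .$$

**Lemma 3.** *Fix $c_0,C_0>0$ and let $N^{1+c_0}\le P\le N^2$. Let $\Omega$ be a deterministic subset of the unit ball, covered by at most $N^{C_0P}$ subspaces of dimension at most $C_0P$. Then $|\mathbb EZ-\mathbb EZ_G|\le PN^{-c}$ for large $N$. Moreover, both $Z$ and $Z_G$ satisfy*

$$\mathbb Ee^{-s(Z-\mathbb EZ)}\le e^{CPs^2},\qquad s\ge0.\tag{6}$$

The proof separates a low-rank part from a diffuse part, an idea used for ellipsoid fitting in [13]. The interpolation for the diffuse part is in the spirit of [12], [14].

*Proof.* *Step 1: the lower tail.* Let $\Delta_\nu\ge0$ be the decrease of $Z$ when the $\nu$-th term is omitted. It is at most the $\nu$-th term evaluated at the minimizer of the other terms. Its second moment, given the other patterns, is therefore at most $C$.

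Let $\mathcal F_\nu$ be generated by the first $\nu$ auxiliary patterns, and let $X_\nu=\mathbb E(\Delta_\nu|\mathcal F_\nu)\ge0$. The martingale differences of $Z$ are $X_\nu-\mathbb E(X_\nu|\mathcal F_{\nu-1})$. Now (6) follows from $e^{-t}\le1-t+t^2/2$ for $t\ge0$. The same proof applies to $Z_G$.

*Step 2: division into classes.* Replace $\Omega$ by an $N^{-10}$-net of size $N^{CP}$. This changes both expectations by $o(1)$. Put $\delta=N^{-c_0/4}$, and fix a $1/4$-net of the unit sphere of $\mathbb R^N$ of size at most $9^N$.

For each $Y$ we build a subspace $H\subset\mathcal S$ greedily, as in [15], starting from $H=0$. Write $Y=A+B$ with $A\in H$ and $B\perp H$. If $\|B\|>\delta$, some point $u$ of the net has $|u^TBu|>\delta/2$. Adding the off-diagonal part of $uu^T$ to $H$ lowers $|B|^2$ by at least $\delta^2/2$. The process ends with $\|B\|\le\delta$ and $m=\dim H\le2/\delta^2$.

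Let $\rho_i$ be the least multiple of $N^{-1/2}$ that exceeds the sum of the norms of the $i$-th rows of $A$ and $B$. Then $\sum\rho_i^2\le C$.

Classify the matrices $Y$ by $(H,\rho)$. The logarithm of the number of classes is at most $CN(\delta^{-2}+\ln N)\le CP\delta^2$. By (6), in both models the expected minimum over $\Omega$ is within $CP\delta$ of the smallest expected minimum over a class. So we may assume that $\Omega$ is a single class.

*Step 3: replacing the part $B$.* Let

$$Z'=\min_Y\sum_\nu\big(A(\xi^{K+\nu})+\langle g^\nu,B\rangle\big)^2 .$$

Put $\beta=\delta^{-1/9}$ and replace the minima by $-\beta^{-1}\ln\sum_Y\exp(-\beta\,\cdot)$. The error is at most $CP\ln N/\beta$.

We change one term at a time and condition on the others. The others define a probability measure $\pi$ on $\Omega$. For $u\in\mathbb R^\Omega$ put $\Psi(u)=\ln\pi(e^{-\beta u^2})$, and consider

$$u_Y=A(\xi)+B(\xi)\cos t+\langle g,B\rangle\sin t,\qquad0\le t\le\pi/2 .$$

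It suffices to prove

$$\Big|\frac d{dt}\mathbb E\Psi(u)\Big|\le C\beta^9\delta,\tag{7}$$

since then $|\mathbb EZ-\mathbb EZ'|\le CP\ln N/\beta$.

Let $G$ be the probability measure proportional to $e^{-\beta u^2}\pi$. Let $\|\cdot\|_6$ denote the norm in $L^6(G)$, or in $L^6(G\otimes G)$ for functions of two arguments. Differentiation and Hölder's inequality give

$$\begin{aligned}|\Psi''[\Gamma]|&\le C\beta^2(1+\|u\|_6)^2\big(\|\Gamma_{YY}\|_6+\|\Gamma_{YY'}\|_6\big),\\ |\Psi'''[f,h,h]|&\le C\beta^3(1+\|u\|_6)^3\|f\|_6\|h\|_6^2 .\end{aligned}\tag{8}$$

Here $\Psi''[\Gamma]$ is the pairing of the Hessian with the matrix $\Gamma$.

Suppose that the random variables $f_Y$ have $\psi_1$ norms at most $\sigma$. They may depend on $u$ in any way. By Jensen's inequality, $dG/d\pi\le e^{\beta\pi(u^2)}$. Therefore

$$G\big(|f|/\sigma>R+y\big)\le e^{-y},\qquad\text{where } R=\beta\pi(u^2)+\ln\pi(e^{|f|/\sigma}).$$

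It follows that

$$\big(\mathbb E\|f\|_6^k\big)^{1/k}\le C_k\,\beta\sigma\qquad\text{for every }k.\tag{9}$$

The same holds for $G\otimes G$. It also holds when one coordinate $\xi_i$ is replaced by a number in $[-1,1]$. In all these cases $u_Y$ itself has bounded $\psi_1$ norm.

Gaussian integration by parts gives

$$\mathbb E\Psi'[\langle g,B\rangle]=\sin t\ \mathbb E\Psi''[\Gamma^0],\qquad\Gamma^0_{YY'}=\langle B,B'\rangle .$$

For the signs, write $B(\xi)=\frac12\sum_i\xi_i\,\partial_iB$, where $\partial_iB=2(B\xi)_i$. The function $u$ is affine in $\xi_i$. The derivatives $\partial_iB$ and $\partial_iu$ do not depend on $\xi_i$, and their $\psi_1$ norms are at most $C\delta$ and $C\rho_i$. For smooth $\phi$ and a random sign $s$,

$$\mathbb E\,s\phi(s)=\mathbb E\phi'(s)+O\Big(\int_{-1}^1|\phi''|\Big).$$

Apply this to $\Psi'[\partial_iB]$ as a function of $\xi_i$. By (8) and (9),

$$\mathbb E\Psi'[B(\xi)]=\mathbb E\Psi''[\Gamma]+O\Big(\beta^9\delta\sum_i\rho_i^2\Big),\qquad\Gamma_{YY'}=2\,\xi^TB(A'+B'\cos t)\,\xi .$$

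Since $B\perp A'$, we have $\mathbb E\Gamma=\Gamma^0\cos t$. Since $\|B\|\le\delta$, the entries of $\Gamma-\mathbb E\Gamma$ have $\psi_1$ norms at most $C\delta$. Thus

$$\frac d{dt}\mathbb E\Psi(u)=-\sin t\ \mathbb E\Psi''[\Gamma-\mathbb E\Gamma]+O(\beta^9\delta),$$

and (7) follows from (8) and (9).

*Step 4: replacing the part $A$.* Take an orthonormal basis $A_1,\dots,A_m$ of $H$, and let $X$ be the $P\times m$ matrix with entries $A_j(\xi^{K+\nu})$. Then $\mathbb E|X^TX-PI|_F^2\le Cm^2P$. Hence

$$\mathbb E\|(X^TX)^{1/2}-\sqrt PI\|^2\le Cm^2 .$$

The Gaussian terms $\langle g^\nu,B\rangle$ are independent of $X$, and their law is invariant under rotations of $\mathbb R^P$. So the law of $Z'$ does not change if $X$ is replaced by $(X^TX)^{1/2}$ padded with zero rows.

The same reasoning applies to $Z_G$, with $X=(\langle g^\nu,A_j\rangle)$. Thus $\sqrt{Z'}$ and $\sqrt{Z_G}$ can be coupled within $Cm$ in $L^2$. Both have $L^2$ norm at most $\sqrt P$, so $|\mathbb EZ'-\mathbb EZ_G|\le Cm\sqrt P\le CPN^{-1/2}$. ∎

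We shall use two forms of Gordon's inequality. If $\Omega$ lies on the unit sphere, then [8]

$$\mathbb E\sqrt{Z_G}\ge\sqrt{P-1}-\mathbb E\max_{Y\in\Omega}\langle g,Y\rangle .\tag{10}$$

If $\Omega$ is convex, and $h$ is standard Gaussian in $\mathbb R^P$ and independent of $g$, then

$$\mathbb P(Z_G>0)\le2\,\mathbb P\Big(\max_{Y\in\Omega}\big(\langle g,Y\rangle-|h||Y|\big)\le0\Big).\tag{11}$$

Indeed, if $Z_G>0$, separation gives $\min_{|w|=1}\max_Y\sum_\nu w_\nu\langle g^\nu,Y\rangle<0$. By the Gaussian min-max theorem [9], the probability of this event is at most twice that of $\min_{|w|=1}\max_Y(\langle g,Y\rangle+|Y|\langle h,w\rangle)\le0$. This last event implies the one in (11).

## 3 The Case of Fitted Weights

Patterns can be given zero weight. It is therefore enough to prove Theorem 1(a) for $P=\lceil(e+\varepsilon)D\rceil$ and Theorem 1(b) for $P=\lfloor(e-\varepsilon)D\rfloor$.

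Given the targets, put $\omega_a=\langle g,Y_{e_a}\rangle$. Then $\omega$ is centered Gaussian with covariance $\Sigma$, and $\langle g,Y_\lambda\rangle=\langle\lambda,\omega\rangle$.

### 3.1 Above the critical number

We prove Theorem 1(a). Fix targets that satisfy (5) and Lemma 2.

Suppose that no auxiliary weights make all the fields positive when $r_1=\dots=r_K=1$. By Gordan's theorem of the alternative, there is a nonzero $\lambda\ge0$ with

$$\langle\lambda,x\rangle\ge0,\qquad\langle\lambda,v^\nu\rangle=0\quad(\nu>K).$$

By Carathéodory's theorem, $\lambda$ can be chosen with at most $P+2$ nonzero entries.

Let $\Omega$ consist of the matrices $Y_\lambda/|Y_\lambda|$ for all nonzero $\lambda\ge0$ that have at most $P+2$ nonzero entries and satisfy $\langle\lambda,x\rangle\ge0$. We may assume that $\Omega$ is nonempty. It is compact by Lemma 2(ii), and it satisfies the hypotheses of Lemma 3. We have to show that $Z>0$ w.h.p.

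Let $y=(\omega+x/\sqrt2)_+$. Let $y_0$ and $y_1$ be its restrictions to $T_0$ and to the complement of $T_0$. For every $\lambda$ as above, Lemma 2 gives

$$\begin{aligned}\langle\lambda,\omega\rangle\le\langle\lambda,y\rangle&=\langle\lambda,\Sigma y_0\rangle+\langle\lambda,(I-\Sigma)y_0\rangle+\langle\lambda,y_1\rangle\\&\le|Y_\lambda|\big((1+o(1))|y_0|+2|y_1|\big).\end{aligned}$$

Since $\Sigma_{aa}\le1$, Eq. (5) gives $\mathbb E|y_0|^2\le(e+o(1))D$. Also $\mathbb E|y_1|^2\le NKe^{-b^4/16}=o(D)$. Hence

$$\mathbb E\max_{Y\in\Omega}\langle g,Y\rangle\le\sqrt{(e+o(1))D}.$$

By (10), $\mathbb EZ_G\ge cP$. By Lemma 3, $\mathbb EZ\ge cP/2$. Finally, (6) shows that the probability of $Z=0$ is exponentially small in $P$. ∎

### 3.2 A lower bound for the fields

Part (b) must exclude weights of every size and sign, including the weights of the targets. The next lemma reduces this to the construction of an approximate dual vector.

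**Lemma 4.** *If $M=o(NK)$, then w.h.p. $\sum_a|(Vr)_a|\ge N^2|r|/\ln^5N$ for all $r\in\mathbb R^M$.*

We use two published results.

- [10, Theorem 3.3, with the sparsity equal to the number of columns]. Let $k\to\infty$ and $k=o(n)$. Let $u^1,\dots,u^k\in\mathbb R^n$ be independent and centered, with $\langle u^\nu,t\rangle$ uniformly bounded in $\psi_1$ for unit $t$. Suppose that $\max_\nu\big||u^\nu|^2/n-1\big|\to0$ in probability. Then w.h.p. all singular values of the matrix $(u^1,\dots,u^k)$ are $(1+o(1))\sqrt n$.
- [11, Lemma 3.5]. Let $k\le n$, and let $u^1,\dots,u^k\in\mathbb R^n$ be fixed vectors with entries bounded by $R$. Put $Q=\max_{|I|\le s}\|\sum_\nu u_I^\nu (u_I^{\nu})^T\|$, where $u_I$ is the restriction to the coordinates in $I$. For independent signs $\epsilon_\nu$,
$$\mathbb E\max_{|I|\le s}\Big\|\sum_\nu\epsilon_\nu u_I^\nu (u_I^{\nu})^T\Big\|\le CR\sqrt{sQ}\,\ln^2n .$$

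*Proof of Lemma 4.* Divide the targets into $q$ nearly equal blocks, where $q$ is a large constant. Fix a block $B$, with pattern matrix $\Xi_B$, and put $n=N|B|$. Let $\Pi$ restrict an array to the columns in $B$ and subtract from each column its mean. Write

$$\Pi Vr=y'+y'',$$

where $y'$ collects the terms $\nu\notin B$ and $y''$ the terms $\nu\in B$.

Since $\Pi$ removes arrays that are constant in each column, w.h.p.

$$|y''|\le N^{-1/2}\big|\Xi_B\operatorname{diag}(r_B)(\Xi_B^T\Xi_B-NI)\big|_F\le C_1\sqrt n\,|r_B|,$$

where $C_1$ is an absolute constant.

Condition on $\Xi_B$, assuming $\|\Xi_B\|^2\le2N$. The vectors $u^\nu=\Pi v^\nu$, $\nu\notin B$, are independent and centered. As in Lemma 2(i), their covariance is at most $4I$ and their marginals are bounded in $\psi_1$. With $z_\mu=\langle\xi^\mu,\xi^\nu\rangle/\sqrt N$ we have

$$|u^\nu|^2=\sum_{\mu\in B}z_\mu^2(N-z_\mu^2).$$

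This is $(1+o(1))n$ outside a negligible event. The first cited result therefore gives $|y'|=(1+o(1))\sqrt n\,|r_{B^c}|$ for all $r$.

The largest entry of the vectors $u^\nu$ has $L^2$ norm $O(\ln N)$. Symmetrization, the second cited result and the Cauchy–Schwarz inequality give

$$\mathbb EQ\le4M+C\sqrt{s\,\mathbb EQ}\,\ln^3N .$$

For $s=\lceil n/\ln^7N\rceil$ this yields $\mathbb EQ=o(n)$. So w.h.p., for all $r$, the $s$ largest entries of $y'$ have norm $o(\sqrt n)|r|$.

These statements hold for all $q$ blocks at once. Given $r$, choose a block with $|r_B|^2\le|r|^2/q$. Let $\lambda$ be $y'$ with its $s$ largest entries set to zero. If $q$ is large enough, then

$$|\lambda|\ge\tfrac12\sqrt n|r|,\qquad|y''|\le\tfrac14\sqrt n|r|,\qquad\max_a|\lambda_a|\le|y'|/\sqrt s\le2|r|\ln^{7/2}N .$$

Hence $\langle\lambda,\Pi Vr\rangle=|\lambda|^2+\langle\lambda,y''\rangle\ge n|r|^2/8$, and so $\|\Pi Vr\|_1\ge n|r|/(16\ln^{7/2}N)$. Finally, $\|\Pi Vr\|_1\le2\|Vr\|_1$ and $n\ge cN^2/\ln N$. ∎

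### 3.3 Below the critical number

We prove Theorem 1(b) by constructing a positive vector that is almost orthogonal to all $M$ vectors $v^\nu$.

*Step 1: a trial vector.* For $f_0(t,\gamma)=(t+d\gamma)_+$, direct integration gives

$$I(f_0^2)=2e^{d^2/2},\qquad I(\gamma f_0)=d\,e^{d^2/2},\qquad I(tf_0)=(2-d^2)e^{d^2/2}.$$

The ratio $I(\gamma f_0)^2/I(f_0^2)=\frac12d^2e^{d^2/2}$ tends to $e$ as $d\uparrow\sqrt2$. Take $d$ slightly below $\sqrt2$ and approximate $f_0$. We obtain a smooth, compactly supported $f\ge0$ with

$$\kappa:=\tfrac12I(tf)>0,\qquad I(\gamma f)>\sqrt{(e-\varepsilon)I(f^2)} .\tag{12}$$

Let $f$ vanish for $|t|>A$, and put $T=\{a:|x_a|\le A+1\}$. By (4), $|T|$ is $O(D)$, both w.h.p. and in $L^2$. Let $\mathbf 1$ be the vector of all ones, and define

$$\lambda^0_a=f(x_a,\gamma_a),\qquad\tau=\frac{\langle\lambda^0,x\rangle}{\theta K\sqrt N(N-1)},\qquad\lambda^*=\lambda^0+\tau\mathbf1 .$$

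By (4), $\tau=(2\kappa+o(1))D/N^2$ in probability. In particular $|\tau\mathbf 1|^2=o(D)$.

*Step 2: the targets.* We claim that, for some $c_1>0$, w.h.p.

$$\sum_{\nu\le K}\langle\lambda^*,v^\nu\rangle^2\le D^2N^{-c_1}.\tag{13}$$

Fix $\nu\le K$. The column $\mu=\nu$ contributes $(N-1)S_\nu/\sqrt N$ to $\langle\lambda^0,v^\nu\rangle$. By (4), this is within $DN^{-1/2-c}$ of its mean in $L^2$.

In the other columns $x_a=x'_a-\theta v_a^\nu$, where $x'_a$ does not depend on $\xi^\nu$. Put $z_\mu=\langle\xi^\mu,\xi^\nu\rangle/\sqrt N$. Outside a negligible event, these columns satisfy

$$|v_a^\nu|\le L,\qquad(v_a^\nu)^2=z_\mu^2+O(L/\sqrt N).$$

Also $\theta\le L/\sqrt N$. Let $f_t$ be the derivative of $f$ in its first argument, and let $k_\mu=\sum_if_t(x'_{i\mu},\gamma_{i\mu})$. By Taylor's formula, the columns $\mu\ne\nu$ contribute

$$\sum_{a:\,\mu\ne\nu}f(x'_a,\gamma_a)v_a^\nu-\theta\sum_{\mu\neq\nu}k_\mu(z_\mu^2-1)-\theta\sum_{\text{all }a}f_t(x_a,\gamma_a)+O\big(L|T|/N+L\sqrt N\big).$$

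Condition on everything except $\xi^\nu$. Outside a negligible event, the matrix of the other targets has squared norm at most $2N$. The first two sums are then centered, with variances at most

$$4\sum_af(x'_a,\gamma_a)^2\qquad\text{and}\qquad C\theta^2\sum_\mu k_\mu^2\le L\sum_af_t(x'_a,\gamma_a)^2 .$$

So both have $L^2$ norm at most $L\sqrt D$. The third sum does not depend on $\nu$. The negligible events do not affect these estimates, because all the quantities are bounded by a power of $N$.

Since $D\ge N^{1+c}$, each $\langle\lambda^0,v^\nu\rangle$ is within $DN^{-1/2-c}$ in $L^2$ of one random variable common to all $\nu\le K$. By Markov's inequality, w.h.p. the sum of the squared deviations of these $K$ numbers from their average is at most $D^2N^{-c}$. By the definition of $x$, their average is

$$-\frac{\langle\lambda^0,x\rangle}{\theta K}=-\tau\sqrt N(N-1).$$

On the other hand,

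$$\langle\mathbf1,v^\nu\rangle=N^{-1/2}\sum_{\mu\le K}\big(\langle\xi^\mu,\xi^\nu\rangle^2-N\big)=\sqrt N(N-1)+\Delta_\nu,\qquad\mathbb E\Delta_\nu^2\le2NK .$$

The term $\tau\mathbf 1$ thus cancels the average. It leaves an error $\tau^2\sum_\nu \Delta_\nu^2$, which is $O(D^2/N)$ in probability. This proves (13).

*Step 3: the auxiliary patterns.* Put $C_2=I(f^2)+1$. Let $\mathcal C$ be the set of vectors $\lambda$ that are constant outside $T$ and satisfy

$$\min_a\lambda_a\ge\kappa D/N^2,\qquad|\lambda|^2\le C_2D,\qquad\sum_{\nu\le K}\langle\lambda,v^\nu\rangle^2\le D^2N^{-c_1}.$$

This set is compact and convex, and it depends only on the targets. W.h.p. it contains $\lambda^*$. Put

$$\Omega=\big\{Y_\lambda/(2\sqrt{C_2D}):\lambda\in\mathcal C\big\}.$$

W.h.p. $\Omega$ lies in the unit ball of a subspace of dimension at most $|T|+1=O(P)$.

Given the targets, construct $g$ so that $\omega_T=\Sigma_T^{1/2}\gamma_T$, where $\Sigma_T$ is the $T\times T$ block of $\Sigma$. Since $T\subset T_0$ for large $N$, Lemma 2(iii) gives $\|\Sigma_T-I\|=o(1)$. The variance of $\langle\mathbf1,\omega\rangle$ is at most $4NK$, so the term $\tau\mathbf1$ is negligible here. By (4), in probability,

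$$\langle g,Y_{\lambda^*}\rangle=(I(\gamma f)+o(1))D,\qquad|Y_{\lambda^*}|^2=(I(f^2)+o(1))D .$$

Also $|h|^2=(e-\varepsilon+o(1))D$. By (12), w.h.p. $\langle g,Y_{\lambda^*}\rangle>|h||Y_{\lambda^*}|$.

By (11), for targets in an event of probability tending to one, the conditional probability of $Z_G=0$ is at least $1/2$. For such targets (6) gives $\mathbb EZ_G\le C\sqrt P$, and Lemma 3 gives $\mathbb EZ\le PN^{-c}$. By Markov's inequality, w.h.p. there is $\lambda\in\mathcal C$ with

$$\sum_{\nu\le M}\langle\lambda,v^\nu\rangle^2\le D^2N^{-2c_2}$$

for some constant $c_2>0$.

*Step 4: conclusion.* Let $Vr\ge0$. By Lemma 4,

$$\frac{\kappa D|r|}{\ln^5N}\le\frac{\kappa D}{N^2}\sum_a(Vr)_a\le\langle\lambda,Vr\rangle\le DN^{-c_2}|r| .$$

For large $N$ this forces $r=0$. ∎

### 3.4 No auxiliary patterns

We prove Theorem 2. Let $h_a=1-\zeta_a/b$ be the Hebb field divided by $N-1$. Hoeffding's inequality gives $\mathbb P(h_a\le1-s)\le e^{-s^2N/2K}$ for $s>0$. If $K\le N/(5\ln N)$, a union bound shows that equal weights suffice. So assume that $K$ is larger.

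Choose $\kappa\in(0,1/4)$ and $c\in(0,1)$ with $(1-4\kappa)^2\ge(1+c)(1-\varepsilon)$. In this subsection $c$ stays fixed. Call a site *weak* if $h_a<3\kappa$.

A site is weak with probability at most $N^{-1-c}$. By Lemma 1, two sites of one row are both weak with probability at most $2N^{-2-2c}$. So the expected number of such pairs is at most $2N^{1-2c}$. W.h.p. the following hold:

- All $h_a$ exceed $-1/2$.
- There are at most $N^{1-c/2}$ weak sites.
- Each row contains at most $N^{(1-c)/2}$ weak sites.
- Any two distinct rows, or distinct columns, of $\Xi$ have scalar product at most $\sqrt N\ln N$ in modulus.

Let $\chi$ equal $1$ on $(-\infty,\kappa]$ and $0$ on $[2\kappa,\infty)$, and let it be linear in between. Set

$$r_\nu=1+\chi\big(\min_jh_{j\nu}\big).\tag{14}$$

The new field at $a=(i,\mu)$ is $(N-1)(h_a+r_\mu-1)+R_a$, where

$$R_a=\xi_i^\mu\sum_{\nu\ne\mu}(r_\nu-1)\,\xi_i^\nu\sum_{j\ne i}\xi_j^\mu\xi_j^\nu .$$

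If $h_a<\kappa$, then $r_\mu=2$. Hence $h_a+r_\mu-1\ge\kappa$ at every site. It remains to show that $\max_a|R_a|=o(N)$.

Define $r^{(i)}_\nu$ by (14), taking the minimum over $j\ne i$ and omitting from each $h_{j\nu}$ the contribution of the spin $i$. These weights do not depend on row $i$ of $\Xi$. The omitted contributions are at most $L/\sqrt N$.

If column $\nu$ has no weak site, then $r_\nu=r_\nu^{(i)}=1$. If the site $(i,\nu)$ is not weak, then $|r_\nu-r_\nu^{(i)}|\le L/\sqrt N$. Therefore

$$\sum_\nu|r_\nu-r^{(i)}_\nu|\le LN^{(1-c)/2}.$$

So replacing $r$ by $r^{(i)}$ changes $R_a$ by at most $LN^{1-c/2}$.

After the replacement, $\xi_i^\mu R_a$ is a sum of the independent signs $\xi_i^\nu$, with coefficients that depend only on the other rows. Outside a negligible event, it is at most $\ln N$ times the Euclidean norm of these coefficients. At most $N^{1-c/2}$ coefficients are nonzero, and each is at most $L\sqrt N$. This gives the bound $LN^{1-c/4}=o(N)$ at all sites. ∎

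### 3.5 Storage capacity

We prove Corollary 3. For given $M$, weights that store $K$ targets also store fewer. Passing to subsequences, we need to consider only two cases.

Suppose $M\ge N^{1+\eta}$. In the range of Theorem 1,

$$D=(1+o(1))\,\frac{N^2}{\sqrt{2\pi}}\,(N/K)^{-3/2}e^{-N/2K}.$$

Choose $K$ with $N/K=2\ell-3\ln(2\ell)+2-\ln2\pi\pm\varepsilon+o(1)$. Such $K$ lies in that range. Moreover, $K=o(M)$ and $eD=(e^{\mp\varepsilon/2}+o(1))M$. Theorem 1 gives (2), and (2) implies the first formula.

Suppose $M\le N^{1+o(1)}$. Then $\min\{M,N/2\ell\}$ is asymptotic to $\min\{M,N/(2\ln N)\}$. The lower bound on $K_c$ follows from Theorem 2, with zero weights for the remaining patterns. For the upper bound take $K=\lceil(1+\varepsilon)N/(2\ln N)\rceil$. Either $K>M$, or Theorem 1(b) applies because $M=o(D)$. ∎

## 4 Discussion and Conclusions

Two features of the results deserve comment.

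First, the capacity grows slowly with the length of the expansion. One common weight gives $N/(4\ln N)$. One weight per stored pattern gives $N/(2\ln N)$. A total of $N^\sigma$ weights, $1\le\sigma<2$, gives $N/(2(2-\sigma)\ln N)$. No expansion in $o(N^2)$ independent random patterns stores a prescribed number of them that is proportional to $N$.

Second, in the range of Theorem 1, each unstable bit of the Hebb matrix costs $e$ weights. A naive count suggests one. Heuristically, the excess arises because every correction adds noise to the other fields and endangers bits that were barely stable. By (3), the number of such bits grows exponentially with the margin, and this is the source of the constant. In this range, freeing the weights of the targets does not lower the cost.

The theorems have definite limits. They concern stability against single flips and say nothing about basins of attraction. The targets are prescribed, and the auxiliary patterns are random, with weights of either sign. For $M\le N^{1+o(1)}$ only the leading order of $K_c$ is obtained. The case where $M$ is proportional to $N^2$ is not covered.

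We close with the nearest earlier work.

- The value $N/(2\ln N)$ appears in [3] as the load at which *most* patterns are stored with equal weights. Theorem 2 shows that reweighting recovers all the others. Theorem 1(b) shows that no weights do better.
- Fitting pattern weights by linear programming was proposed for bidirectional memories in [16].
- An extra weighted pattern was suggested in [17] as a way to suppress spurious states.
- Repairing the few failures of a Hebbian memory is used in [18] for linear associative memory, where the repair is placed in reserved coordinates.
- Gordon's theorem was applied in [19] to training in Gaussian random subspaces.

To our knowledge, neither the capacity of (1) with fitted weights nor the threshold $eD$ has been obtained before.
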